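# Running Averages Can Destabilize Batch Normalization Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch Normalization Preconditioning (BNP) replaces normalization layers by a gradient transformation built from running means and variances. It is intended for small mini-batches and online learning, and its theory treats one step at a time. In this paper, we ask whether the steps combine into a convergent iteration when all mini-batch losses share a minimizer. They need not, even for noiseless least squares with independent Gaussian inputs. For $n$ inputs, mini-batch size $N$ and averaging parameter $\rho$, we determine the mean-square stability region as $n\to\infty$ with $\chi=n(1-\rho)/(2N)$ fixed, for a general covariance. For uncorrelated standardized inputs in online learning, with negligible stabilizing constants, the stable learning rates are $2\chi(\chi-1)<\alpha<2$. Thus small learning rates fail when $\chi>1$, and all learning rates fail when $\chi$ exceeds the golden ratio. We also count the unstable directions at a minimizer of a ReLU network of any depth. Delaying the running statistics by one step removes the instability at no cost.

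**Keywords:** Deep neural networks, Preconditioning, Batch Normalization, Online learning, Mean-square stability

## 1. Introduction

Batch normalization (BN) performs poorly with very small mini-batches. Lange, Helfrich, and Ye (2022) proposed Batch Normalization Preconditioning (BNP) as an alternative. BNP leaves the network unchanged and multiplies the gradient by a positive definite matrix formed from the means and variances of the layer inputs. Since these may be running averages, the method is defined for every mini-batch size.

Each BNP step is a descent direction for the loss of its own mini-batch. Lange et al. caution that their analysis covers single iterations, because the loss and its minimizer change with the mini-batch. This suggests a basic question. *If the minimizer does not change, does BNP converge for some learning rate?*

In this paper, we show that the answer depends on the width of the layer. The running mean contains a small fraction of the current mini-batch, so it is correlated with the gradient that it transforms. The correlation is small in each coordinate, but the bias update adds it up over all coordinates. In a wide layer the sum reverses the direction of that update. Our main contributions are as follows.

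- We compute the expected BNP update. Above an explicit width, it is gradient descent in the weights and gradient *ascent* in the centered bias. For Gaussian least squares we give an exact formula at finite width.
- We find the mean-square stability region for noiseless least squares in the wide limit, together with the growth rate of the new instability. As the width increases, a positive *minimum* learning rate appears. It then meets the maximum learning rate, and no stable choice remains.
- For deep ReLU networks and small learning rates, we count the unstable directions transverse to a positively scale-invariant manifold of minimizers.
- We prove that using the statistics of the previous step restores the full classical range of learning rates.

Throughout, $\|\cdot\|$ is the 2-norm, and products, quotients and roots of vectors are taken entrywise. A bar denotes a mini-batch average, and $\Delta$ denotes the change over one step. Constants $C,\gamma>0$ do not depend on the width or the iteration number and may change between occurrences.

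Section 2 recalls BNP and related work. Section 3 treats a single layer and Section 4 treats deep networks. Section 5 evaluates the results at the default hyperparameters. Most proofs are in the appendix.

## 2. BNP and Related Work

Consider one unit of a dense layer, with input $h\in\mathbb R^n$ and pre-activation $b+w^Th$. At step $t$ it receives a mini-batch $h_1,\dots,h_N$ with mean $\mu_H$. Let $\sigma_H^2=\frac1N\sum_i(h_i-\mu_H)^2$ if $N\ge2$, and $\sigma_H^2=(h_1-\mu_{t-1})^2$ if $N=1$. Algorithm 2 of Lange et al. (2022) first updates the statistics:
$$
\mu_t=\rho\mu_{t-1}+(1-\rho)\mu_H,\qquad \sigma_t^2=\rho\sigma_{t-1}^2+(1-\rho)\sigma_H^2,\qquad \tilde\sigma_t^2=\sigma_t^2+\epsilon_1\max_j\sigma_{t,j}^2+\epsilon_2. \tag{1}
$$
Let $r_i$ be the derivative of the loss of example $i$ with respect to the pre-activation, and let $q^2=\max\{n/N,1\}$. The parameters then change by
$$
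\Delta w=-\frac{\alpha}{q^2N}\sum_{i=1}^N r_i\,\frac{h_i-\mu_t}{\tilde\sigma_t^2},\qquad \Delta b=-\frac{\alpha}{q^2}\,\bar r-\mu_t^T\Delta w. \tag{2}
$$
The defaults are $\rho=0.99$, $\epsilon_1=10^{-2}$ and $\epsilon_2=10^{-4}$. We allow any $\epsilon_1\ge0$ and $\epsilon_2>0$.

We take all examples to be independent and identically distributed. To exclude effects of initializing the statistics, we let the data stream extend into the past and use the stationary solution of (1). The initial parameters are deterministic.

The convergence theory of Lange et al. (2022) and Ye (2024) is based on Hessian condition numbers for a fixed loss and preconditioner. Closely related centered gradients appear in Wiesler et al. (2014) and Melchior et al. (2016). The latter update their running means before the gradient step, whereas Montavon and Müller (2012) do so afterwards. Melchior et al. suggest that averaging makes this choice less relevant, and find experimentally that averaging stabilizes Boltzmann machines. For BNP we find that the order decides stability. Gradient bias caused by normalization layers inside a network is a separate issue; see Chiley et al. (2019).

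It is known that correlation between a gradient and its preconditioner can be harmful. Sethares et al. (1988) give inputs on which the signed-regressor least mean squares (LMS) algorithm diverges, and Reddi et al. (2018) construct problems on which Adam fails. Excluding the current sample from the preconditioner is an established remedy (Povey et al., 2015; Zhou et al., 2019; Taniguchi et al., 2024), and Nayak et al. (2026) study this coupling bias for language model optimizers. We take the idea of a delay from this literature. Our contribution is an instability caused by width alone, on well-conditioned noiseless data, together with its exact boundary.

Without an estimated preconditioner, the stable learning rates for least squares form an interval starting at zero (Feuer and Weinstein, 1985; Valeyre, 2026). Our drift computation is in the tradition of high-dimensional limits of stochastic gradient descent (Saad and Solla, 1995; Ben Arous et al., 2022; Collins-Woodfin et al., 2024). To obtain bounds for all times, we combine it with quadratic Lyapunov forms of the classical type in Daleckii and Krein (1974).

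## 3. Stability of BNP

In this section we compute the expected update, find the stability region, and analyze the delayed method.

### 3.1 The Expected Update

By *noiseless least squares* we mean the loss $\frac12(b+w^Th-y)^2$ with $y=b^*+w^{*T}h$. One BNP step multiplies the error $(b-b^*,w-w^*)$ by a random matrix $I-\alpha A_t$. For Gaussian inputs, one eigenvalue of $\mathbb EA_t$ can be computed exactly.

**Proposition 1.** *Consider noiseless least squares with $N\ge2$, $0\le\rho<1$, and Gaussian inputs of covariance $\Sigma$. Then $(1,0)$ is an eigenvector of $\mathbb EA_t$ with eigenvalue $(1-\chi_n)/q^2$, where*
$$
\chi_n=\frac{\rho(1-\rho)}{N(1+\rho)}\sum_{j=1}^n\Sigma_{jj}\,\mathbb E\,\tilde\sigma_{t,j}^{-2}.
$$
*Fix $T>0$ and start from the error $(1,0)$. As $k\to\infty$, the error after $k$ steps with $\alpha=T/k$ converges almost surely to $e^{T(\chi_n-1)/q^2}(1,0)$.*

The factor $\rho(1-\rho)$ vanishes for pure mini-batch statistics ($\rho=0$) and for population statistics ($\rho\to1$). The effect therefore comes from mixing the two. It is of order one when $n(1-\rho)$ is comparable to $N$, which leads to the following setting.

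Let $v$ be the diagonal of $\Sigma$, multiplied by $(N-1)/N$ if $N\ge2$. Put
$$
\tilde v=v+\epsilon_1\max_jv_j+\epsilon_2,\qquad x=\frac{h-\mathbb Eh}{\sqrt{\tilde v}},\qquad \Omega=\mathbb E\,xx^T.
$$

**Assumption A.** *We let $n\to\infty$ with $N,\alpha,\epsilon_1,\epsilon_2$ and $\chi=n(1-\rho)/(2N)>0$ fixed. The input $h$ is a Lipschitz function of a standard Gaussian vector, with bounded Lipschitz constant. The smallest eigenvalue of its covariance $\Sigma$ is bounded away from zero. The empirical eigenvalue distribution of $\Omega$ converges weakly to a measure $\nu$.*

This input model, used for example by Louart et al. (2018), allows correlated Gaussians as well as ReLU features. The eigenvalues of $\Omega$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. We write
$$
\tau=\int\lambda\,d\nu(\lambda),\qquad \beta=1-\rho=\frac{2N\chi}{n},\qquad a=\frac{\alpha}{2\chi},\qquad \eta=\frac{\alpha}{q^2}=a\beta .
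$$

We use standardized parameters, defined by $b+w^Th=c+u^Tx$, and call $c$ the *centered bias*. Let $m_t=(\mu_t-\mathbb Eh)/\sqrt{\tilde v}$ and $\Gamma_t=\operatorname{diag}(\tilde v/\tilde\sigma_t^2)$. Then (2) becomes
$$
\Delta u=-\frac\eta N\sum_{i=1}^Nr_i\,\Gamma_t(x_i-m_t),\qquad \Delta c=-\eta\bar r-m_t^T\Delta u. \tag{3}
$$
The next result applies to any loss and any network following the unit.

**Proposition 2.** *Under Assumption A, fix the network parameters. Suppose that the derivative $r$ of the single-example loss is square integrable, and write $\partial_c\mathcal L=\mathbb Er$ and $\nabla_u\mathcal L=\mathbb E[rx]$. Then*
$$
\mathbb E\Delta c=-\eta(1-\chi\tau)\,\partial_c\mathcal L+o(\eta)\|r\|_{L^2},\qquad \|\mathbb E\Delta u+\eta\nabla_u\mathcal L\|=o(\eta)\|r\|_{L^2},
$$
*uniformly in $r$.*

The following identity explains the sign. With $\Delta m=m_t-m_{t-1}$,
$$
m_t^T(\bar x-m_t)=\frac{\rho}{2\beta}\left(\|m_t\|^2-\|m_{t-1}\|^2+\|\Delta m\|^2\right).
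$$
The first two terms cancel on average. The third contributes approximately $\chi\tau$, which is subtracted from the coefficient of the bias gradient in (3).

### 3.2 The Stability Region

Proposition 2 holds the parameters fixed. During training, the weights also become correlated with the running mean, and this correlation opposes the ascent in $c$. Its strength grows with the learning rate.

For noiseless least squares we may subtract the minimizer, so that $z=(c,u)$ is the error and $r_i=c+u^Tx_i$. Define
$$
\Theta=\chi\int\frac{\lambda}{1+a\lambda}\,d\nu(\lambda),\qquad 
\Phi(\zeta)=\zeta+a(1-\chi\tau)+a^2\chi\int\frac{\lambda^2}{\zeta+1+a\lambda}\,d\nu(\lambda). \tag{4}
$$
The following is our main result.

**Theorem 3.** *Consider BNP for noiseless least squares under Assumption A. Each bound below holds for all sufficiently large $n$ and all $t\ge0$.*

*(a) If $\alpha\tau<2$ and $\Theta<1$, then $\mathbb E\|z_t\|^2\le Ce^{-\gamma\beta t}\|z_0\|^2$ for every $z_0$. In particular, $z_t\to0$ almost surely.*

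*(b) If $\alpha\tau\le2$ and $\Theta>1$, then $\Phi$ has a unique positive zero $\zeta_*$. For $z_0=(1,0)$ and any fixed $0<\omega<\zeta_*<\omega'$,*
$$
C^{-1}e^{2\omega\beta t}\le\mathbb E\|z_t\|^2\le Ce^{2\omega'\beta t}.
$$

*(c) If $\alpha\tau>2$, there is $\omega>0$ such that $\mathbb E\|z_t\|^2\ge C^{-1}e^{2\omega\beta t}$ for every $z_0=(0,u_0)$ with $\|u_0\|=1$.*

*Moreover, in (b) and (c), for each fixed $p>0$ and all large $n$, with probability at least $1-n^{-p}$ we have $\|z_t\|^2\ge C^{-1}e^{2\omega\beta t}$ for all $t\le n^p$.*

The last statement shows that the growth occurs in typical runs. The condition $\alpha\tau<2$ is the usual LMS restriction, while the condition $\Theta<1$ is new. Since $\Theta$ decreases with $\alpha$, it bounds the learning rate from below. We call the method *stable* in case (a) and *unstable* in cases (b) and (c).

**Corollary 4.** *Let $\chi_*>1/\tau$ be the unique positive solution of*
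$$
\int\frac{\chi_*^2\tau\lambda}{\chi_*\tau+\lambda}\,d\nu(\lambda)=1 .
$$

1. *If $\chi\le1/\tau$, BNP is stable for $0<\alpha<2/\tau$.*
2. *If $1/\tau<\chi<\chi_*$, there is $\alpha_{\min}\in(0,2/\tau)$ such that BNP is unstable for $0<\alpha<\alpha_{\min}$ and stable for $\alpha_{\min}<\alpha<2/\tau$.*
3. *If $\chi>\chi_*$, BNP is unstable for every $\alpha>0$.*

*If $\Sigma=I$, then $\alpha_{\min}=2\chi(\chi\tau-1)/\tau$ and $\chi_*=(1+\sqrt{1+4\tau})/(2\tau)$.*

**Proof.** As $\alpha$ increases from $0$ to $2/\tau$, the number $\Theta$ decreases strictly from $\chi\tau$ to $\int\chi^2\tau\lambda/(\chi\tau+\lambda)\,d\nu$. This last expression increases strictly from $0$ to $\infty$ with $\chi$. The three cases now follow from Theorem 3. If $\Sigma=I$, then $\nu$ is the point mass at $\tau$, which gives the formulas. ∎

For $\Sigma=I$ and $N=1$ we have $\tau=1/(1+\epsilon_1+\epsilon_2)$. As $\epsilon_1,\epsilon_2\to0$, the stability region becomes $2\chi(\chi-1)<\alpha<2$, and $\chi_*$ tends to the golden ratio.

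### 3.3 BNP with Delayed Statistics

The instability disappears when the two halves of the BNP step are exchanged.

> **Algorithm 1: One step of delayed BNP**
>
> **Input:** a mini-batch, its gradients, and the stored statistics $\mu_{t-1},\sigma_{t-1}^2$.
>
> 1. Update $w$ and $b$ by (2), with $\mu_{t-1},\tilde\sigma_{t-1}^2$ in place of $\mu_t,\tilde\sigma_t^2$.
> 2. Update the statistics by (1).
>
> **Output:** the new parameters and statistics.

The number of operations is unchanged.

**Theorem 5.** *Under Assumption A, for every $\chi>0$, delayed BNP satisfies the conclusion of Theorem 3(a) if $\alpha\tau<2$, and that of Theorem 3(c) if $\alpha\tau>2$. It satisfies Proposition 2 with $1+\chi\tau$ in place of $1-\chi\tau$.*

## 4. BNP for Deep ReLU Networks

In a deep network, the later layers might be expected to compensate for the ascent in the first-layer biases. In this section we determine when they do.

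Consider a fully connected ReLU network $f_\theta$ with fixed depth, fixed hidden widths and a scalar linear output. Its input satisfies Assumption A. We use the squared loss with labels $f_{\theta^*}(x)$, and apply BNP with the same $\rho$ to all layers. Unit $j$ of the first layer is parametrized by its pre-activation $c_j+u_j^Tx$.

Suppose that at $\theta^*$ all pre-activations are nonzero almost surely, and put $J(x)=\nabla_\theta f_{\theta^*}(x)$. The Hessian of the population loss at $\theta^*$ is $\mathcal H=\mathbb E\,JJ^T$. Multiplying the incoming weights and bias of a hidden unit by a positive number, and dividing its outgoing weights by the same number, preserves $f_\theta$. The tangent vectors of these rescalings therefore lie in $\ker\mathcal H$. We use a uniform version of the nondegeneracy hypothesis in Theorem 1 of Lange et al. (2022).

**Assumption B.** *The rescaling directions span $\ker\mathcal H$, and the smallest nonzero eigenvalue of $\mathcal H$ is bounded away from zero. The numbers $\|\theta^*\|$ and $1/\|u_j^*\|$ are bounded, and $|c_j^*|/\|u_j^*\|\to d_j$.*

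Thus $d_j$ is the limiting standardized distance from the input mean to the hyperplane on which unit $j$ switches on.

For example, take standard Gaussian inputs and a fixed network with one hidden layer, distinct hyperplanes and nonzero output weights, padded with zero weights as $n$ grows. If $J^Tz=0$ almost surely, comparing the two sides of each hyperplane shows that $z$ is a combination of rescaling directions. The padded coordinates contribute identical diagonal blocks to $\mathcal H$, so Assumption B holds.

Every mini-batch gradient vanishes at $\theta^*$. The linearized BNP step is therefore $z\mapsto(I-\alpha A_t)z$, where
$$
A_t=\mathcal P_t\,\frac1N\sum_{i=1}^NJ(x_i)J(x_i)^T
$$
and $\mathcal P_t$ is the block diagonal BNP preconditioner formed from the statistics at $\theta^*$. Let $M=\mathbb EA_t$. By Lemma A1, the product of $k$ linearized steps with $\alpha=T/k$ converges to $e^{-TM}$. Since $M$ vanishes on $\ker\mathcal H$, it induces a map on the quotient by $\ker\mathcal H$. We call the eigenvalues of this map *transverse*. Those with negative real part are the unstable ones.

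**Theorem 6.** *Let Assumptions A and B hold, with $\chi\tau\ne1+d_j^2$ for all $j$. For all large $n$, no transverse eigenvalue lies on the imaginary axis, and the number with negative real part is*
$$
\#\{j:\ \chi\tau>1+d_j^2\}.
$$
*For delayed BNP, all transverse eigenvalues have positive real part.*

The count does not depend on the depth or on the later weights. A single unit whose hyperplane passes through the input mean makes the minimizer unstable as soon as $\chi\tau>1$.

## 5. Examples

We evaluate the formulas at the default values $\rho=0.99$, $\epsilon_1=10^{-2}$ and $\epsilon_2=10^{-4}$.

**Online Learning.** For $N=1$ and $\Sigma=I$ we have $\chi=n/200$ and $\tau\approx0.99$. The limiting formulas of Corollary 4 place the appearance of a minimum learning rate at $n\approx202$, and the loss of all stable learning rates at $n\approx326$.

**Small Mini-Batches.** Take $n=3072$ and $N=6$, the sizes in one of the CIFAR10 experiments of Lange et al. Let the inputs be Gaussian with unit variances and arbitrary correlations. Each $\sigma_{t,j}^2$ has mean $5/6$ and variance $\frac1{199}\cdot\frac{10}{36}<0.0014$. Hence
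$$
\mathbb E\max_j\sigma_{t,j}^2\le\tfrac56+\sqrt{0.0014\,n}<3,\qquad \mathbb E\tilde\sigma_{t,j}^2<0.87 .
$$
Jensen's inequality gives $\chi_n>2.9$ in Proposition 1. This bound involves no limit in $n$.

Lange et al. report successful training at these sizes, on image data with the cross-entropy loss and a finite number of epochs. Our stability theorems do not cover that setting, and we have not repeated their experiments.

## 6. Conclusion

We have shown that BNP can diverge when every mini-batch has the same minimizer and every step is a descent direction. For wide least squares problems we found the stability region, apart from its boundary, and showed that it is empty beyond a critical width. For deep ReLU networks we counted the unstable directions of the linearized dynamics at small learning rates. Updating the running statistics after the parameters removes both instabilities. Divergence was proved in mean square for all times and with high probability for polynomially many steps; we have not proved it almost surely as $t\to\infty$.

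## Appendix A. Proof of Theorems

We begin with the finite-width result, which uses the following lemma.

**Lemma A1** (Emme and Hubert, 2017, Corollary 3.1, applied to transposes). *If $(A_t)$ is a stationary ergodic sequence of integrable square matrices, then $(I-\frac TkA_k)\cdots(I-\frac TkA_1)\to e^{-T\,\mathbb EA_1}$ almost surely.*

Our sequences $(A_t)$ are ergodic because they are stationary functions of an i.i.d. stream. They are integrable because $\tilde\sigma_t^2\ge\epsilon_2$ and the inputs have all moments.

**Proof of Proposition 1.** At the error $(1,0)$ all $r_i$ equal $1$. By (2),
$$
q^2A_t(1,0)=(1-\mu_t^Tg,\ g),\qquad g=(\mu_H-\mu_t)/\tilde\sigma_t^2 .
$$
For Gaussian samples, the mini-batch means are independent of the mini-batch variances. Hence $\tilde\sigma_t$ is independent of $(\mu_H,\mu_t)$, and $\mathbb Eg=0$. Moreover,
$$
\mathbb E[\mu_{t,j}(\mu_{H,j}-\mu_{t,j})]=\frac{\Sigma_{jj}}N\left(1-\rho-\frac{1-\rho}{1+\rho}\right)=\frac{\Sigma_{jj}}N\,\frac{\rho(1-\rho)}{1+\rho}.
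$$
Thus $\mathbb E\mu_t^Tg=\chi_n$. The last assertion follows from Lemma A1. ∎

From now on Assumption A is in force, so that $\beta$ and $\eta$ are of order $1/n$. We treat both algorithms together by setting $\varsigma=1$ for BNP and $\varsigma=-1$ for delayed BNP. In the definition (4) of $\Phi$, we replace $1-\chi\tau$ by $1-\varsigma\chi\tau$.

We write $X=O_*(y)$ if $\|X\|_{L^p}\le C_py$ for every finite $p$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-p})$ for every $p$. We use three standard facts.

- The maximum of $O(n)$ variables that are uniformly $O_*(y)$ is $O_*(n^\delta y)$ for any fixed $\delta>0$.
- A martingale starting at zero with increments $O_*(y_k)$ has maximal absolute value $O_*((\sum_k y_k^2)^{1/2})$ (Burkholder, 1973).
- An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). By conditioning and martingale convergence, this extends to integrable functions of countably many Gaussian variables.

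Let $y\in\mathbb R^n$ be a centered $L$-Lipschitz image of a standard Gaussian vector. For a fixed vector $g$ and matrix $B$, the third fact gives
$$
g^Ty=O_*(L\|g\|),\qquad \|y\|=O_*(L\sqrt n),\qquad y^TBy-\mathbb Ey^TBy=O_*(L^2\sqrt n\,\|B\|). \tag{5}
$$
For the last bound, apply concentration to $\|B^{1/2}y\|$ when $B$ is positive semidefinite. In general, write the symmetric part of $B$ as a difference of two such matrices.

### A.1 The Running Statistics

Order the eigenvalues of $\Omega$, and let $\Pi_j$ project onto the first $j$ eigenvectors. Put $\pi_j^2=\chi\operatorname{tr}(\Pi_j\Omega)/n$. We measure how atypical the statistics are by
$$
\Psi=\max\Big\{\|\sigma-\sqrt v\|_\infty,\ \|\mu-\mathbb Eh\|_\infty,\ \max_{j\le n}\big|\|\Pi_jm\|-\pi_j\big|\Big\},
$$
and we set $R=1+\|m\|$. Since $\tilde\sigma^2\ge\epsilon_2$, we always have
$$
\|\Gamma\|\le C,\qquad\|\Gamma-I\|\le C\Psi,\qquad R\le C+\Psi. \tag{6}
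$$
If $\Psi\le1$ and $k\in C^1(\mathcal I)$, summation by parts over the ordered eigenvalues gives
$$
\Big|m^Tk(\Omega)m-\frac\chi n\operatorname{tr}(k(\Omega)\Omega)\Big|\le C\Psi\|k\|_{C^1}. \tag{7}
$$
Also, $\frac1n\operatorname{tr}(k(\Omega)\Omega)=\int\lambda k\,d\nu+o(1)\|k\|_{C^1}$ uniformly in $k$, by weak convergence on $\mathcal I$.

**Lemma A2.**

*(a) From any fixed initial statistics with $\Psi_0\le1$, we have $\Psi_s\le3\rho^{s/2}\Psi_0+O_*(n^{-1/5})$, uniformly in $s\ge0$.*

*(b) For stationary statistics, $\Psi_s=O_*(n^{-1/5})$.*

*(c) For stationary statistics, fixed $K>0$, large $n$ and all $t$,*
$$
\mathbb E\exp\Big(K\beta\sum_{0\le s<t}\Psi_s^2\Big)\le2\exp(CKn^{-2/5}\beta t).
$$

**Proof.** Write $m_s=\rho^sm_0+\xi_s$, where $\xi_s=\beta\sum_{k=1}^s\rho^{s-k}\bar x_k$ and $\bar x_k$ is the standardized mean of mini-batch $k$. The vector $\xi_s$ is a centered $O(\sqrt\beta)$-Lipschitz image of a Gaussian vector, with covariance $(1-\rho^{2s})\frac{2\chi}{(1+\rho)n}\Omega$. By (5), its entries are $O_*(n^{-1/2})$, and
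$$
\|\Pi_jm_s\|^2=\rho^{2s}\|\Pi_jm_0\|^2+(1-\rho^{2s})\pi_j^2+O_*(n^{-1/2}).
$$
If $N\ge2$, the martingale inequality gives
$$
\sigma_{s,j}^2=\rho^s\sigma_{0,j}^2+(1-\rho^s)v_j+O_*(n^{-1/2}). \tag{8}
$$
If $N=1$, then (8) holds for the modified statistic in which each $\mu_{k-1}$ is replaced by $\mathbb Eh$. Since $\sigma_{s,j}$ is a weighted Euclidean norm, this replacement changes it by at most
$$
\Big(\beta\sum_{k=1}^s\rho^{s-k}(\mu_{k-1}-\mathbb Eh)_j^2\Big)^{1/2}\le\rho^{(s-1)/2}\Psi_0+O_*(n^{-1/2}).
$$
For $y,\pi\ge0$ and $0\le\vartheta\le1$, the triangle inequality gives
$$
\Big|\sqrt{\vartheta y^2+(1-\vartheta)\pi^2+e}-\pi\Big|\le\sqrt\vartheta\,|y-\pi|+\sqrt{|e|}.
$$
Applying this and taking maxima over $j$ proves (a). The same computation with infinite sums and no initial term proves (b).

For (c), let $F=(\beta\sum_{0\le s<t}\Psi_s^2)^{1/2}$. The mean $\mu_s$ is a linear function of the data, and each $\sigma_{s,j}$ is a seminorm of the data. Perturbing the data by a sequence $d$ therefore changes $\Psi_s$ by at most $C(\|\mu_s[d]\|+\|\sigma_s[d]\|)$, where $\mu_s[d]$ and $\sigma_s[d]$ are the statistics of $d$. Since $\sum_{k\ge0}\beta\rho^k=1$, Jensen's inequality gives
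$$
\sum_s\|\mu_s[d]\|^2\le\|d\|^2,\qquad\sum_s\|\sigma_s[d]\|^2\le4\|d\|^2.
$$
Thus $F$ is $C\sqrt\beta$-Lipschitz in the underlying Gaussian variables, uniformly in $t$. For large $n$, concentration gives $\mathbb Ee^{2K(F-\mathbb EF)^2}\le2$. Hence $\mathbb Ee^{KF^2}\le2e^{2K\mathbb EF^2}$, and (b) completes the proof. ∎

### A.2 One Step of Training

Fix a state $(z,\mu,\sigma)$, so that only the next mini-batch is random. Primes denote values after the step. Let $\psi_i=\Gamma'(x_i-m')$ for BNP and $\psi_i=\Gamma(x_i-m)$ for delayed BNP. Then
$$
\Delta m=\beta(\bar x-m),\qquad\Delta u=-\frac\eta N\sum_ir_i\psi_i,\qquad\Delta c=-\eta\bar r-m^T\Delta u-\frac{1+\varsigma}2\,\Delta m^T\Delta u. \tag{9}
$$

**Lemma A3.** *Uniformly over all states and all fixed matrices $B$ with $\|B\|\le1$,*
$$
\|\psi_i-\Gamma(x_i-m)\|=O_*(\min\{R,\ n^{-1/4}R^3\}), \tag{10}
$$
$$
\Delta m^TB\psi_i=\frac{2\chi}n\operatorname{tr}(B\Omega)+O_*(\|\Gamma-I\|+n^{-1/2}R^2). \tag{11}
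$$

**Proof.** By (1),
$$
|\tilde\sigma_j'^2-\tilde\sigma_j^2|\le\beta\big(\tilde\sigma_j^2+(1+\epsilon_1)\max_l\sigma_{H,l}^2\big).
$$
We have $\max_l\sigma_{H,l}^2\le C(R^2+\max_i\|x_i\|_\infty^2)$ and $\max_i\|x_i\|_\infty^2=O_*(n^{1/4})$. Using the lower bound $\epsilon_2$ on both variances, we obtain
$$
\|\Gamma'-\Gamma\|=O_*(\min\{1,\beta R^2\}+n^{-3/4}).
$$
Also, $\|x_i-m\|=O_*(\sqrt n+R)$ and $\|\Delta m\|=O_*(\beta(\sqrt n+R))$. The vector in (10) is either zero or $(\Gamma'-\Gamma)(x_i-m)-\Gamma'\Delta m$. Its norm is therefore
$$
O_*\big((\min\{1,\beta R^2\}+n^{-3/4})(\sqrt n+R)\big).
$$
This gives both bounds in (10); for the first, use $\min\{1,\beta R^2\}\sqrt n\le\sqrt{\beta n}\,R$.

By (5) and the independence of the examples,
$$
\beta(\bar x-m)^TB\Gamma(x_i-m)=\frac\beta N\operatorname{tr}(B\Gamma\Omega)+O_*(n^{-1/2}R^2).
$$
By the first bound in (10), replacing $\Gamma(x_i-m)$ by $\psi_i$ adds an error of the same order. Since $\beta/N=2\chi/n$, this proves (11). ∎

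**Proof of Proposition 2, for both algorithms.** Normalize $\|r\|_{L^2}=1$. Then $\|\mathbb E[rx]\|\le C$, because $\|\Omega\|\le C$. By (10) and the Cauchy–Schwarz inequality, the expectation of $r_i\psi_i$ given the past is
$$
\Gamma\big(\mathbb E[rx]-m\,\mathbb Er\big)+O(n^{-1/4}R^3).
$$
Now average over the stationary statistics. We have $\mathbb Em=0$ and $\mathbb E\|m\|^2\to\chi\tau$. Lemma A2(b) and (6) give $R=O_*(1)$ and $\|\Gamma-I\|=O_*(n^{-1/5})$. Up to $o(1)$, therefore,
$$
\mathbb E[r_i\psi_i]=\mathbb E[rx],\qquad\mathbb E[r_i\,m^T\psi_i]=-\chi\tau\,\mathbb Er,\qquad\mathbb E[r_i\,\Delta m^T\psi_i]=2\chi\tau\,\mathbb Er,
$$
where the last relation uses (11). Substitution into (9) gives the formula for $\mathbb E\Delta u$, and $\mathbb E\Delta c=-\eta(1-\varsigma\chi\tau)\mathbb Er+o(\eta)$. ∎

We now specialize to least squares. For $f=(f_0,k)$ in the Banach space $\mathcal X=\mathbb R\times C^1(\mathcal I)$, define
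$$
Y_f=f_0c+u^Tk(\Omega)m,\qquad 
\mathcal Af=\Big(a(\varsigma\chi\tau-1)f_0-a\chi\!\int\!\lambda k\,d\nu,\ \ \lambda\mapsto a\lambda f_0-(1+a\lambda)k(\lambda)\Big).
$$
The operator $\mathcal A$ is bounded and does not depend on $n$.

Let $Q$ be a quadratic form in $z$ whose coefficients may depend on $m$. We say that $Q$ has *drift* $\dot Q$ if, uniformly over states with $\Psi\le1$,
$$
Q=O(\|z\|^2),\qquad\Delta Q=O_*(\beta\|z\|^2),\qquad\mathbb E\Delta Q=\beta\dot Q+O\big(\beta(\Psi+o(1))\|z\|^2\big).
$$
Inequalities for drifts are always understood on $\{\Psi\le1\}$.

**Lemma A4.** *In every state, $\Delta Y_f=O_*(\beta R^2\|f\|\|z\|)$ and $\Delta\|u\|^2=O_*(\beta R^2\|z\|^2)$. If $\Psi\le1$, then*
$$
\mathbb E\Delta Y_f=\beta Y_{\mathcal Af}+O\big(\beta(\Psi+o(1))\|f\|\|z\|\big). \tag{12}
$$
*The form $\|z\|^2$ has drift*
$$
a(\alpha\tau-2)\,u^T\Omega u+O(|c|\,\|z\|). \tag{13}
$$

**Proof.** Normalize $\|z\|=\|f\|=1$, so that $r_i=O_*(1)$, and put $B=k(\Omega)$. By Lemma A3 and (5), for fixed $g$,
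$$
g^T\psi_i=O_*(R\|g\|),\qquad\|\psi_i\|=O_*(\sqrt n+R),\qquad\Delta m^TB\psi_i=O_*(R^2).
$$
The last bound also holds with $I$ in place of $B$. The first assertion follows from (9) and the identities
$$
\Delta(u^TBm)=u^TB\Delta m+m^TB\Delta u+\Delta m^TB\Delta u,\qquad\Delta\|u\|^2=2u^T\Delta u+\|\Delta u\|^2.
$$

Now let $\Psi\le1$, and write $\simeq$ for equality up to $O(\beta(\Psi+o(1)))$. We have $\mathbb Er_i=c$, $\mathbb E[r_ix_i]=\Omega u$ and $\mathbb Er_i^2=c^2+u^T\Omega u$. By (5), (6) and (10), $\psi_i^T\psi_j/n=\tau\delta_{ij}+O_*(\Psi+o(1))$. Together with Lemma A3 and $\eta n/N=\alpha$, these give
$$
\mathbb E\Delta u\simeq-\eta(\Omega u-cm),\qquad
\mathbb E[\Delta m^TB\Delta u]\simeq-2\eta\chi c\!\int\!\lambda k\,d\nu,\qquad
\mathbb E\|\Delta u\|^2\simeq\eta\alpha\tau(c^2+u^T\Omega u).
$$
Using $\mathbb E\Delta m=-\beta m$ and (7), we conclude that
$$
\begin{aligned}
\mathbb E\Delta c&\simeq\eta\big[(\varsigma\chi\tau-1)c+u^T\Omega m\big],\\
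\mathbb E\Delta(u^TBm)&\simeq-\beta\,u^TB(I+a\Omega)m-\eta\chi c\int\lambda k\,d\nu,\\
\mathbb E\Delta\|u\|^2&\simeq\eta\big[(\alpha\tau-2)u^T\Omega u+2c\,u^Tm+\alpha\tau c^2\big].
\end{aligned}
$$
The first two lines give (12). The first and third give (13), since $\mathbb E(\Delta c)^2=O(\beta^2)$. ∎

### A.3 Lyapunov Forms

We next locate the spectrum of $\mathcal A$, on the complexification of $\mathcal X$. For $\operatorname{Re}\zeta>-1$, the equation $(\zeta-\mathcal A)(f_0,k)=(g_0,l)$ is equivalent to
$$
k=\frac{l+a\lambda f_0}{\zeta+1+a\lambda},\qquad\Phi(\zeta)f_0=g_0-a\chi\int\frac{\lambda l}{\zeta+1+a\lambda}\,d\nu. \tag{14}
$$
In this half-plane, the spectrum therefore consists of the zeros of $\Phi$. Only finitely many of them have $\operatorname{Re}\zeta\ge0$, since $\Phi$ is analytic and $\Phi(\zeta)-\zeta$ is bounded there.

**Lemma A5.** *If $\varsigma=-1$, then $\Phi$ has no zero with $\operatorname{Re}\zeta\ge0$. If $\varsigma=1$ and $\alpha\tau\le2$, it has no such zero when $\Theta<1$. It has exactly one when $\Theta>1$, and that zero is real and positive.*

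**Proof.** For $\varsigma=-1$ and $\operatorname{Re}\zeta\ge0$, we have $\operatorname{Re}\Phi(\zeta)\ge a(1+\chi\tau)>0$.

Let $\varsigma=1$. For distinct $\zeta,\zeta'$ in the closed right half-plane,
$$
\left|\frac{\Phi(\zeta)-\Phi(\zeta')}{\zeta-\zeta'}-1\right|\le a^2\chi\int\frac{\lambda^2}{(1+a\lambda)^2}\,d\nu\le\frac{a\chi\tau}4=\frac{\alpha\tau}8<1 .
$$
So $\Phi$ is injective there and increasing on $[0,\infty)$. Its zeros occur in conjugate pairs, so any zero there is real. Finally, $\Phi(0)=a(1-\Theta)$ and $\Phi(\zeta)\to\infty$ as $\zeta\to\infty$. ∎

**Lemma A6.** *Let $\omega\ge0$, and suppose that $\Phi$ has no zero with real part $\omega$. There are linear forms $Y^\pm$ with $Y^++Y^-=c$, and nonnegative quadratic forms $V^\pm$ with drifts*
$$
\dot V^\pm=2\omega V^\pm\pm(Y^\pm)^2 .
$$
*They have the following properties.*

1. *In every state, $\sqrt{V^\pm}\le CR\|z\|$ and $\Delta\sqrt{V^\pm}=O_*(\beta R^2\|z\|)$.*
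2. *If $\Phi$ has no zero with real part above $\omega$, then $Y^-=c$.*
3. *At $z=(1,0)$, the values of $V^\pm$ do not depend on $n$ or $m$. The value of $V^+$ is positive if $\Phi$ has a zero with real part above $\omega$.*
4. *At $z=(0,u)$ with $u$ fixed and $m$ stationary, $V^\pm=O_*(\|u\|^2/n)$.*

**Proof.** Use the spectral projections of $\mathcal A$ for $\operatorname{Re}\zeta>\omega$ and $\operatorname{Re}\zeta<\omega$ to write $(1,0)=f^++f^-$. Both vectors are real, since $\mathcal A$ is real and both spectral sets are invariant under conjugation. Since $\mathcal A$ is bounded, the vectors $f_s^\pm=e^{\mp s(\mathcal A-\omega)}f^\pm$ decay exponentially as $s\to\infty$. Define
$$
Y^\pm=Y_{f^\pm},\qquad V^\pm=\int_0^\infty Y_{f_s^\pm}^2\,ds .
$$
By Lemma A4, the drift of $V^\pm$ is $2\int_0^\infty Y_{f_s^\pm}Y_{\mathcal Af_s^\pm}\,ds$. Substituting $\mathcal Af_s^\pm=\omega f_s^\pm\mp\frac d{ds}f_s^\pm$ gives the stated formula.

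Property 1 follows from $|Y_f|\le CR\|f\|\|z\|$, Lemma A4 and Minkowski's inequality. Property 2 holds because $f^+=0$ in that case. Property 4 follows from (5), applied to $m$ with $L=O(\sqrt\beta)$.

At $z=(1,0)$, the number $Y_f$ is the first component of $f$, so it does not depend on $n$ or $m$. By (14), the first component of $f_s^+$ is the sum of the residues of $e^{-s(\zeta-\omega)}/\Phi(\zeta)$ at the zeros with real part above $\omega$. If there is such a zero, this is a nonzero exponential polynomial in $s$. This proves property 3. ∎

The next two lemmas turn drift inequalities into bounds for all times.

**Lemma A7.** *Let $W=\|z\|^2+AV^-$, where $A\ge0$ is a constant. Suppose that $\dot W\le2\omega_1W$ for some real $\omega_1$. For every $\omega_2>\omega_1$ and all large $n$, we have $\mathbb E\|z_t\|^2\le Ce^{2\omega_2\beta t}\|z_0\|^2$ for all $t$.*

**Proof.** If $\Psi\le\delta$, with $\delta>0$ a small constant and $n$ large, the definition of drift gives
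$$
\mathbb EW'^2\le W^2\big(1+4\omega_1\beta+C\beta(\delta+o(1))\big)\le W^2e^{2(\omega_1+\omega_2)\beta}.
$$
In an arbitrary state, Lemmas A4 and A6 give $W'\le W(1+\beta R^2X)^2$ with $0\le X=O_*(1)$. Hence $\mathbb EW'^2\le W^2e^{C\beta R^2}$. Since $R\le C+\Psi$, the two estimates show that for some constant $K$, in every state,
$$
\mathbb EW'^2\le W^2\exp\big(2(\omega_1+\omega_2)\beta+K\beta\Psi^2\big).
$$
Thus $W_t^2\exp(-2(\omega_1+\omega_2)\beta t-K\beta\sum_{0\le s<t}\Psi_s^2)$ is a supermartingale. By the Cauchy–Schwarz inequality,
$$
(\mathbb EW_t)^2\le\mathbb EW_0^2\;e^{2(\omega_1+\omega_2)\beta t}\;\mathbb E\exp\Big(K\beta\sum_{0\le s<t}\Psi_s^2\Big).
$$
We have $\mathbb EW_0^2\le C\|z_0\|^4$. By Lemma A2(c), the last factor is at most $2e^{2(\omega_2-\omega_1)\beta t}$ for large $n$. The claim follows from $\|z_t\|^2\le W_t$. ∎

**Lemma A8.** *Suppose that $\dot Q\ge2\omega_1Q+\omega_1\|z\|^2$ for some $\omega_1>0$, and that $Q_0\ge\gamma$ with overwhelming probability. Then for every $0<\omega<\omega_1$ and all large $n$, we have $\mathbb E\|z_t\|^2\ge C^{-1}e^{2\omega\beta t}$ for all $t$. The high-probability statement of Theorem 3 also holds.*

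**Proof.** Choose $0<\delta\le1/4$ so small that, for large $n$ and $\Psi\le4\delta$,
$$
\mathbb EQ'\ge e^{2\omega_1\beta}Q+\tfrac12\omega_1\beta\|z\|^2. \tag{15}
$$
In these states $\Delta\|z\|^2=O_*(\beta\|z\|^2)$, so also
$$
\mathbb E\|z'\|^2\ge e^{-C\beta}\|z\|^2,\qquad\mathbb E\|z'\|^{2p}\le e^{C_p\beta}\|z\|^{2p}. \tag{16}
$$

Let $T=\lceil4/\beta\rceil$, and first consider a block of $T$ steps from any fixed state with $\Psi_0\le\delta$ and $\|z_0\|=1$. By Lemma A2(a) and $3e^{-2}<1/2$, with overwhelming probability $\Psi_s\le4\delta$ for all $s\le T$, and $\Psi_T\le\delta$.

Stop the process when $\Psi$ first exceeds $4\delta$. By (16), the stopped error is $O_*(1)$ at each time in the block. The martingale parts of the stopped processes $e^{C\beta s}\|z_s\|^2$ and $e^{-2\omega_1\beta s}Q_s$ thus have increments $O_*(\beta)$. Their maximal absolute values are $O_*(\sqrt\beta)$, and so are at most $n^{-1/4}$ with overwhelming probability.

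On these events, (16) gives $\|z_s\|^2\ge\gamma_1$ for all $s\le T$, with a constant $\gamma_1>0$. Summing (15) then gives
$$
e^{-2\omega_1\beta T}Q_T\ge Q_0+\gamma_2-n^{-1/4}\ge Q_0
$$
with a constant $\gamma_2>0$. By homogeneity, from every state with $\Psi_0\le\delta$, the inequalities
$$
\Psi_T\le\delta,\qquad Q_T\ge e^{2\omega_1\beta T}Q_0,\qquad\min_{s\le T}\|z_s\|^2\ge\gamma_1\|z_0\|^2
$$
hold with probability at least $1-C_pn^{-p}$, for every $p$.

For stationary statistics, $\Psi_0\le\delta$ with overwhelming probability. Apply the block estimate $k$ times, using the Markov property and $Q\le C\|z\|^2$. With probability at least $(1-C_pn^{-p})^{k+1}$,
$$
\|z_t\|^2\ge C^{-1}e^{2\omega_1\beta t}\quad\text{for all }t\le kT.
$$
Since $p$ is arbitrary, this gives the high-probability statement. Taking $k=\lceil t/T\rceil\le\beta t+1$ gives the bound in expectation. ∎

**Proof of Theorems 3 and 5.** The statement on the expected update in Theorem 5 was proved with Proposition 2. Below, $A$ is a sufficiently large constant obtained from (13) by Young's inequality.

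*The stable cases.* Let $\alpha\tau<2$, and suppose that $\varsigma=-1$ or $\Theta<1$. The drift of $\|z\|^2$ is at most $-\gamma\|z\|^2+Ac^2$. By Lemma A5 we may apply Lemma A6 with $\omega=0$, and then $\dot V^-=-c^2$. Hence $W=\|z\|^2+AV^-$ satisfies $\dot W\le-\gamma\|z\|^2\le-\gamma'W$ for a constant $\gamma'>0$. Lemma A7 gives exponential decay. Summing over $t$ gives almost sure convergence.

*Case (b).* Lemma A5 provides $\zeta_*$. Since $\alpha\tau\le2$, for every $\omega_1>0$ there is an $A$ such that the drift of $\|z\|^2$ is at most $\omega_1\|z\|^2+Ac^2$.

For the upper bound, apply Lemma A6 at a level $\omega_1\in(\zeta_*,\omega')$. Then $Y^-=c$, so $W=\|z\|^2+AV^-$ satisfies $\dot W\le2\omega_1W$. Lemma A7 applies.

For the lower bound, apply Lemma A6 at a level $\omega_1\in(\omega,\zeta_*)$ and put
$$
Q=A'V^+-2AV^--\|z\|^2 .
$$
By property 3, we can choose $A'\ge2A$ so that $Q\ge1$ at $z=(1,0)$. Since $c^2\le2(Y^+)^2+2(Y^-)^2$, we have $\dot Q\ge2\omega_1Q+\omega_1\|z\|^2$. Lemma A8 applies.

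*Case (c), for both algorithms.* Now the drift of $\|z\|^2$ is at least $\gamma\|z\|^2-Ac^2$. Choose $\omega_1\in(0,\gamma/3)$ that is not the real part of a zero of $\Phi$. Apply Lemma A6 at this level and put
$$
Q=\|z\|^2+2A(V^+-V^-).
$$
Again $\dot Q\ge2\omega_1Q+\omega_1\|z\|^2$. By property 4, $Q_0=1+O_*(1/n)$. Lemma A8 completes the proof. ∎

### A.4 Deep Networks

**Proof of Theorem 6.** We first reduce $M$ to a block matrix. We then compute the inertia of its diagonal blocks and show that the remaining terms do not change the count.

Since $\|\theta^*\|$ is bounded, (5) gives $\|\mathcal H\|\le C$. Write $\mathcal H=B^TB$ with $B$ of full row rank. The singular values of $B$ are bounded above and away from zero. We use $y=Bz$ as coordinates on the quotient, so that $\|J^Tz\|_{L^2}=\|y\|$ and $\mathcal Hz=B^Ty$. Split the columns as $B=[B_1,B_2]$, corresponding to the first layer and the later layers.

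Let $\delta_j(x)$ be the derivative of the output with respect to the $j$th first-layer pre-activation. It is uniformly bounded. Apply Proposition 2, or its delayed version, with $r=\delta_j(x)J(x)^Tz$. The first-layer part of $Mz$ is then
$$
\frac Nn\big(ZB_1^Ty+o(\|y\|)\big),
$$
where $Z$ is diagonal, with entries $1-\varsigma\chi\tau$ on the centered biases and $1$ on the weights.

The inputs of the later layers have fixed dimension and are $O_*(1)$. By the martingale inequality, their running statistics are within $O_*(\sqrt\beta)$ of bounded deterministic values. Their part of $\mathcal P_t$ is therefore $\bar P+O_*(\sqrt\beta)$, where $\bar P$ is deterministic and symmetric, with $\gamma I\preceq\bar P\preceq CI$. By Hölder's inequality, the later-layer part of $Mz$ is $\bar PB_2^Ty+o(\|y\|)$.

The induced map on the quotient is thus
$$
\tilde M=\frac NnB_1\big(ZB_1^T+o(1)\big)+B_2\big(\bar PB_2^T+o(1)\big),
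$$
with errors in operator norm. Let $\mathcal F$ be the range of $B_2$. In the decomposition $\mathcal F\oplus\mathcal F^\perp$,
$$
\tilde M=\begin{bmatrix}G_1+o(1)&o(1)\\ O(1/n)&\frac Nn(G_2+o(1))\end{bmatrix}. \tag{17}
$$
Here $G_1$ is the restriction of $B_2\bar PB_2^T$ to $\mathcal F$, and $G_2$ is the compression of $B_1ZB_1^T$ to $\mathcal F^\perp$.

We claim that $G_1\succeq\gamma I$. Suppose that $\|B_2g\|\le1$. Then $(0,g)$ is within a bounded distance of a linear combination of rescaling directions. The direction belonging to first-layer unit $j$ has first-layer part $(c_j^*,u_j^*)$, supported on that unit, and the deeper directions have no first-layer part. Since $1/\|u_j^*\|$ is bounded, the coefficients of the first-layer directions are bounded. So $g$ is within a bounded distance of the span of the deeper directions, which lies in $\ker B_2$. The nonzero singular values of $B_2$ are therefore bounded away from zero, which proves the claim.

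Next, $y\mapsto B_1^Ty$ is an isomorphism from $\mathcal F^\perp=\ker B_2^T$ onto
$$
\{g:(g,0)\perp\ker\mathcal H\}=\bigoplus_j\,(c_j^*,u_j^*)^\perp .
$$
Both it and its inverse are uniformly bounded. The compression of $Z$ to the $j$th summand has all eigenvalues equal to $1$, except for the eigenvalue
$$
1-\varsigma\chi\tau\,\frac{\|u_j^*\|^2}{c_j^{*2}+\|u_j^*\|^2}\ \longrightarrow\ 1-\frac{\varsigma\chi\tau}{1+d_j^2}.
$$
Hence $\|G_2^{-1}\|\le C$ for large $n$. By Sylvester's law of inertia, $G_2$ has exactly $\#\{j:\varsigma\chi\tau>1+d_j^2\}$ negative eigenvalues.

Finally, multiply all four error terms in (17) by $s\in[0,1]$. Suppose that the resulting matrix has an eigenvalue $i\omega$, with $\omega$ real, and a unit eigenvector $(y_1,y_2)$. Take the real part of the inner product of the first block row with $y_1$. This gives $\gamma\|y_1\|^2\le o(1)\|y_1\|$, so $\|y_1\|=o(1)$. The second block row then gives
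$$
\|(G_2-i\omega n/N)y_2\|=o(1).
$$
This is impossible for large $n$, uniformly in $s$ and $\omega$, because $G_2$ is symmetric with bounded inverse. No eigenvalue therefore meets the imaginary axis as $s$ goes from $0$ to $1$. So $\tilde M$ has as many eigenvalues with negative real part as $\operatorname{diag}(G_1,\frac NnG_2)$, which is the stated number. ∎
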